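\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Equal}{\boldsymbol{Equal}}
\newcommand{\Succ}{\boldsymbol{Succ}}
\newcommand{\Here}{\mathit{Here}}
\newcommand{\Cell}{\mathit{Cell}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\Step}{\mathit{Step}}

\title{A short proof that {\sc DValue} for Boolean games is EXP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Ianovski's theorem that it is EXP-complete to decide
whether the value of a two-player zero-sum Boolean game reaches a given rational
threshold. The reduction goes straight from a Turing machine to a win-lose game
in which one player names an entry of the computation table and the other names
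a local test. Its correctness takes one counting argument and one induction.
\end{abstract}

\section{Preliminaries}

The theorem we prove is due to Ianovski \cite{Ianovski2014}, who translates a
game of Feigenbaum, Koller and Shor \cite{Feigenbaum1995} into propositional
logic. The later accounts \cite{Ianovski2016,IanovskiOng2018} also proceed by
translation. The game of \cite{Feigenbaum1995} has fractional payoffs, and
\cite{Ianovski2014} simulates them with fifteen auxiliary games built from
formulae for addition, subtraction and order. A case analysis then deals with
assignments that encode no legal move, and correctness is inherited from
\cite{Feigenbaum1995}. Fortnow, Impagliazzo, Kabanets and Umans
\cite{Fortnow2008} give another hardness proof, through linear programming, for
games whose numerical payoffs are computed by a circuit.

We use a different game, whose payoffs are already $0$ and $1$ and in which every
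assignment is a legal move. It needs no auxiliary games, and no arithmetic beyond
adding one. We analyse it from scratch, so no earlier hardness result is assumed.

Several ingredients are borrowed. Letting one player name a fact about a
computation while the other names a rule comes from \cite{Feigenbaum1995}.
Ianovski and Ong \cite{IanovskiOng2013} store a computation table in a mixed
strategy, and have an opponent guess the position to keep that strategy uniform.
Our game is in effect a covering linear program, and so is a relative of Trevisan
and Xhafa's proof that positive linear programming is P-complete
\cite{Trevisan1998}. Our induction is the familiar reason why linear inequalities
can express Horn satisfiability; compare \cite{Dobkin1979}.

\begin{definition}
A \emph{two-player zero-sum Boolean game} is given by disjoint finite sets
$\Phi_1,\Phi_2$ of variables and a propositional formula $\gamma_1$ over their
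union. Players One and Two simultaneously assign truth values to $\Phi_1$ and
$\Phi_2$ respectively, and One wins exactly when $\gamma_1$ comes out true.

A \emph{mixed strategy} for One is a probability distribution on the assignments
to $\Phi_1$. The \emph{value} of the game is the largest $v$ for which some mixed
strategy wins with probability at least $v$ against every assignment to $\Phi_2$.
\end{definition}

\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{\sc DValue}\\
\hline
Input: & Such a game $G$, and a fraction $v$ written in binary.\\
Output: & Whether $G$ has value $v$ or more.
\end{tabular}
\end{center}

Throughout, EXP is deterministic time $2^{n^{O(1)}}$, and reductions are
polynomial-time many-one reductions.

\subsection{Comparing indices}

We use one letter for a sequence of variables and for the bit string assigned to
it. A string $x=x_1\dots x_k$ also stands for the number $\sum_i x_i2^{i-1}$. Two
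shorthands, versions of which appear in \cite{IanovskiOng2013,Ianovski2014}, will
be enough:
\[
\Equal(x,y)=\bigwedge_{i=1}^k(x_i\leftrightarrow y_i),\qquad
\Succ(x,y)=\bigwedge_{i=1}^k\Big(y_i\leftrightarrow
\big(x_i\oplus\bigwedge_{j<i}x_j\big)\Big).
\]
The first has size $O(k)$ and says that $x=y$; we allow $y$ to be a constant. The
second has size $O(k^2)$ and says that $y\equiv x+1\pmod{2^k}$, because adding one
flips a bit just when all the lower bits are $1$.

\subsection{Computations as tables}

We recall the standard computation table, in a form with no boundary cases.

\begin{lemma}\label{lem:table}
For every language $L$ in EXP there are an alphabet $\Gamma=\{0,1\}^m$, a rule
$f:\Gamma^3\to\Gamma$, a set $R\subseteq\Gamma$, a symbol $\bot\in\Gamma$ and a
polynomial $p$ with the following property. For each word $w$, put $k=p(|w|)$ and
$K=2^k$. Then $K>|w|$, and there is a table $T:\{0,\dots,K-1\}^2\to\Gamma$ such
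that:
\begin{enumerate}
\item $T(0,0),\dots,T(0,|w|)$ are computable from $w$ in polynomial time, and
$T(0,l)=\bot$ for $l>|w|$.
\item For $t>0$, with columns counted modulo $K$,
\[
T(t,l)=f\big(T(t-1,l-1),\,T(t-1,l),\,T(t-1,l+1)\big).
\]
\item $w\in L$ if and only if no entry of $T$ lies in $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a deterministic one-tape machine for $L$ that starts in cell $0$ and never
moves to the left of it. Choose $p$, with $p(n)\geq n+2$, so that the machine
accepts or rejects every $w$ in fewer than $K$ steps. The head stays within the
first $K$ cells, so joining these cells into a circle does not affect the run.
Once the machine halts, let its configuration repeat.

Describe a cell by its tape symbol, together with the state if the head is there,
and code these finitely many descriptions by distinct $m$-bit strings. Let
$T(t,l)$ describe cell $l$ after $t$ steps. Let $\bot$ describe a blank cell
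without the head, and let $R$ consist of the descriptions that contain the
rejecting state. This gives items 1 and 3. The head moves by at most one cell per
step, so the machine's transitions determine the description of a cell from those
of the cell and its two neighbours one step earlier. Take $f$ to be this function,
extended arbitrarily to all of $\Gamma^3$. This gives item 2.
\end{proof}

\section{Main result}

\begin{theorem}
The problem {\sc DValue} for two-player zero-sum Boolean games is EXP-complete.
\end{theorem}

\begin{proof}
For membership, write out the $0/1$ payoff matrix $A$, which takes exponential
time. The value is at least $v$ just if the system
\[
\sigma\geq0,\qquad \sum_i\sigma_i=1,\qquad
\sum_i\sigma_iA_{ij}\geq v\ \text{ for every column } j
\]
has a solution. Feasibility of a system of rational linear inequalities can be
decided in time polynomial in its size \cite{Khachiyan1979}.

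For hardness, fix $L$ in EXP. Given $w$, we use the notation of
Lemma~\ref{lem:table} and construct a game whose value is at least $1/K^2$ if and
only if $w\in L$.

\medskip\noindent\emph{The game.}
Player One chooses a \emph{claim} $(t',l',s)$, which asserts that $T(t',l')=s$. Here
$(t',l')$ is any position of the table and $s$ is any element of $\Gamma$. Player
Two chooses a \emph{test}, and One wins if the claim passes it. There are three
kinds of test.
\begin{itemize}
\item The \emph{cell test} at $(t,l)$ is passed by the claims $(t,l,s)$ with
$s\notin R$.
\item The \emph{start test} at $l$ is passed only by the claim $(0,l,T(0,l))$.
\item The \emph{step test} at $(t,l)$ with \emph{premises} $a,b,c\in\Gamma$, where
$t>0$, is passed by the conclusion $(t,l,f(a,b,c))$. It is also passed by every
claim that contradicts a premise, that is, by
\begin{align*}
&(t-1,\,l-1,\,s)&&\text{with }s\neq a,\\
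&(t-1,\,l,\,s)&&\text{with }s\neq b,\\
&(t-1,\,l+1,\,s)&&\text{with }s\neq c.
\end{align*}
\end{itemize}
Columns are again counted modulo $K$.\footnote{A step test is a transition clause
of \cite{Feigenbaum1995} read as a disjunction. In that game Player One is
penalised for asserting a premise. Rewarding the denial of a premise instead is
what lets us manage with two payoffs.}

\medskip\noindent\emph{If $w\in L$, the value is at least $1/K^2$.}
Let One choose uniformly among the $K^2$ true claims. It suffices to show that
every test is passed by some true claim. For a start test this is immediate, and
for a cell test it holds because no entry of $T$ lies in $R$. In a step test,
either all three premises agree with $T$, and then the conclusion is true, or some
premise disagrees with $T$, and then the true claim at its position contradicts
it.

\medskip\noindent\emph{If the value is at least $1/K^2$, then $w\in L$.}
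Take a mixed strategy that passes every test with probability at least $1/K^2$,
and call the probability of a set of claims its \emph{weight}. The $K^2$ cell
tests are passed by pairwise disjoint sets of claims, each of weight at least
$1/K^2$. These sets therefore use up all the weight, in equal shares. Hence:
\begin{enumerate}
\item[(i)] the claims about any one position have total weight exactly $1/K^2$;
\item[(ii)] every claim whose symbol is in $R$ has weight $0$.
\end{enumerate}

We show by induction on $t$ that each true claim $(t,l,T(t,l))$ has weight at
least $1/K^2$. For $t=0$ this is what the start tests say. Let $t>0$. By the
inductive hypothesis and (i), every false claim about row $t-1$ has weight $0$.
Consider the step test at $(t,l)$ whose premises agree with $T$. It is passed only
by $(t,l,T(t,l))$ and by false claims about row $t-1$. So $(t,l,T(t,l))$ has weight
at least $1/K^2$, which completes the induction.

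Every true claim thus has positive weight. By (ii), no entry of $T$ lies in $R$,
and so $w\in L$.

\medskip\noindent\emph{The Boolean form.}
Let $\Phi_1$ consist of the sequences $t',l',s$, and let $\Phi_2$ consist of the
sequences $t,l,a,b,c$ and a single variable $e$. The sequences $t',l',t,l$ have
length $k$, and $s,a,b,c$ have length $m$. The conditions ``$s\notin R$'' and
``$s=f(a,b,c)$'' depend only on $L$, so their truth tables give formulae of
constant size, which we write in square brackets. Put
\begin{align*}
\Here={}&\Equal(t',t)\wedge\Equal(l',l),\\[3pt]
\Cell={}&\Here\wedge[s\notin R],\\[3pt]
\Start={}&\Here\wedge\bigwedge_{j=0}^{|w|}
  \big(\Equal(l,j)\rightarrow\Equal(s,T(0,j))\big)\\
&\wedge\Big(\Equal(s,\bot)\vee\bigvee_{j=0}^{|w|}\Equal(l,j)\Big),\\[3pt]
\Step={}&\big(\Here\wedge[s=f(a,b,c)]\big)\\
&\vee\big(\Succ(t',t)\wedge\Succ(l',l)\wedge\neg\Equal(s,a)\big)\\
&\vee\big(\Succ(t',t)\wedge\Equal(l',l)\wedge\neg\Equal(s,b)\big)\\
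&\vee\big(\Succ(t',t)\wedge\Succ(l,l')\wedge\neg\Equal(s,c)\big),
\end{align*}
and let
\[
\gamma_1=(\neg e\wedge\Cell)\vee\big(e\wedge\Equal(t,0)\wedge\Start\big)
\vee\big(e\wedge\neg\Equal(t,0)\wedge\Step\big).
\]
The assignments to $\Phi_1$ are exactly the claims. An assignment to $\Phi_2$
selects a cell test if $e$ is false, a start test if $e$ is true and $t=0$, and a
step test otherwise. Every test is selected by some assignment, and $\gamma_1$
holds just when the claim passes the selected test. So this Boolean game has the
same value as the game analysed above.

The formula $\gamma_1$ has size $O(k^2+k|w|)$, and the threshold $1/K^2=2^{-2k}$
takes $O(k)$ bits. Both can be written down from $w$ in polynomial time, which
completes the reduction.
\end{proof}

\section{Future directions}

The game we construct never has value above $1/K^2$, since Player Two can choose a
cell test uniformly at random. The hardness therefore lies in deciding whether
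this bound is met exactly. The induction relies on false claims having weight
exactly zero, so we make no claim about approximating the value; for games given
by circuits, that question is studied in \cite{Fortnow2008}.

Nor have we addressed the function problem raised in \cite{Ianovski2014}, that of
computing the value itself. A first step might be to ask what the value of our
game records about a rejecting computation.

\end{document}
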